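# Online Learning with Improving Agents: The Price of Unknown Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with improvements, an agent changes its features when the value of a better label exceeds the cost of the change. Ashkezari and Ben-David showed that the optimal online mistake bound is a weighted dimension, WILdim, provided that the learner knows what each label is worth to the agents. We determine how much of this guarantee survives without that knowledge. With two labels a factor of 4 is lost, and 4 is optimal for deterministic learners. With three labels nothing survives: dimension one is compatible with a mistake in every round. With $k\ge3$ labels and $n\ge k^5$ distinct costs, the optimal factor is $\Theta(k^2\log n)$, even for randomized learners.

## 1 Introduction

A decision maker who publishes a classifier can steer people towards qualifications that are easy to assess. A lender who cannot evaluate an applicant may, for example, promise a better rate if the applicant first repays an old debt. This works only if the better rate is worth more to the applicant than the repayment costs.

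Ashkezari and Ben-David [AB26] model this by giving each label a value and each improvement a cost. They characterize the optimal deterministic mistake bound by the weighted improvement dimension, WILdim. Their learner is given the numerical values of the labels. This is a demanding assumption: the lender may know what repayment costs, and that lower rates are preferred, without knowing by how much.

We ask how far their theorem extends to a learner that knows everything except these values. All agents share one valuation, and we compare the learner's mistakes with WILdim at that valuation. We call the best worst-case ratio the *price of unknown valuations*. Our results are as follows.

1. **For two labels the price is exactly 4** (Section 3). A single learner makes at most $4\cdot\mathrm{WILdim}$ mistakes under every valuation. No deterministic learner achieves a smaller factor, even with an additive constant.
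2. **For three labels the price is infinite** (Section 4). We give a graph in which each agent has at most two improvements, and a family of valuations that all have $\mathrm{WILdim}\le1$. In $T$ rounds, deterministic learners can be forced to make $T$ mistakes, and randomized learners $T/2$ in expectation.
3. **With $n$ distinct costs the price is $\Theta(k^2\log n)$**, for $k\ge3$ labels and $n\ge k^5$ (Section 5). The lower bound holds for randomized learners and for every bound $d\ge1$ on the dimension. The factor therefore cannot be traded for an additive term depending on $k$ and $n$. On graphs of bounded degree, in contrast, the dependence on $n$ is additive.

**Related Work**

Learning with improvements was introduced by Attias et al. [ABN+25], and its online version by Sharma and Sun [SS25]. The multiclass model with values and costs is due to [AB26], who also ask what is possible with limited knowledge of the improvement graph. We treat the case in which the uncertainty concerns which improvements agents find worthwhile. As [AB26] observe, a learner that never encourages a move achieves the Littlestone dimension [Lit88]. That bound needs no valuation, but it can be infinite when WILdim is zero.

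In strategic classification, where moving does not change the true label, earlier work considers unknown costs [ABBN21] and unknown manipulation graphs [LUB23, CMMS24, AYZ24]. Our bounded-degree observation uses weighted majority [LW94], in the spirit of [CMMS24, AYZ24].

The constant 4 comes from online bidding [CKNY05]. We use the standard doubling strategy, and a ratio argument that [CKNY05] attribute to Azar. Our contribution there is to show that learning contains this problem, although the learner may experiment with arbitrary classifiers. The search problem in Section 5 is a relative of proper learning of boxes [CM94, Aue93], where failures also yield inequalities on single coordinates.

## 2 Notation and Setup

The labels are $\mathcal Y=\{0,1,\dots,m\}$, and $k=m+1$. We fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. For $V\subseteq\mathcal H$ we write $V_{v,y}=\{h\in V:h(v)=y\}$.

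Each node $x$ of the improvement graph has an improvement set $\Delta(x)\ni x$. We assume that these sets are finite, but their sizes need not be bounded. Moving to $v\in\Delta(x)$ costs $c(x,v)\ge0$, with $c(x,x)=0$. A *valuation* is a vector $\theta$ with $0=\theta_0<\theta_1<\dots<\theta_m$.

The learner knows $\mathcal H$, the graph and the costs. A target $h^*\in\mathcal H$ and a valuation $\theta$ are fixed in advance and hidden. Each round has four steps.

1. The environment presents an agent $x$, which may depend on earlier rounds.
2. The learner publishes a classifier $f:\mathcal X\to\mathcal Y$.
3. The agent goes to a node $v\in\Delta(x)$ that maximizes the utility $\theta_{f(v)}-c(x,v)$. It stays if $x$ is a maximizer.
4. The learner sees $v$ and $h^*(v)$. It makes a mistake if $f(v)\ne h^*(v)$.

Other ties are broken adversarially. Our lower bounds break them by a fixed order of the nodes.

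We will need the dimension of [AB26] in a slightly more general form.

**Definition 1 (Offers and menus).** An *offer* at $x$ is a pair $(v,y)\in\Delta(x)\times\mathcal Y$. The learner makes it by labeling $v$ with $y$ and every other node with $0$. The offer is *accepted* if the agent ends at $v$, and *refused* otherwise. A *menu* $F$ assigns to each $x$ a set $F(x)$ of offers that contains $\{x\}\times\mathcal Y$.

The offers accepted under $\theta$ form the menu
$$F_\theta(x)=\{(v,y)\in\Delta(x)\times\mathcal Y:\ v=x\ \text{ or }\ \theta_y>c(x,v)\}.$$

**Definition 2 (Dimension of a menu).** An *$F$-tree* is a finite rooted tree with all leaves at the same depth. Its internal nodes are labeled by $\mathcal X$ and its edges by $\mathcal X\times\mathcal Y$. For every $(v,y)\in F(x)$, a node labeled $x$ must have an outgoing edge $(v,y')$ with $y'\ne y$. A class $V$ *shatters* the tree if each branch is consistent with some $h\in V$. We let $\dim_F(V)$ be the supremum of the depths of shattered $F$-trees, with $\dim_F(\emptyset)=-1$. Finally,
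$$W_\theta:=\dim_{F_\theta}(\mathcal H).$$

Deleting redundant edges gives the trees of [AB26, Section 6]. Thus $W_\theta$ is their WILdim, the optimal deterministic mistake bound when $\theta$ is known. (Since indifferent agents stay, we count a move whose value equals its cost as refused. This case does not occur in our lower bounds.)

The next lemma is the usual argument for Littlestone-type dimensions.

**Lemma 3.** Let $F$ be a menu.

(a) If $0\le\dim_F(V)<\infty$, then every $x$ has an offer $(v,y)\in F(x)$ such that $\dim_F(V_{v,y'})<\dim_F(V)$ for all $y'\ne y$.

(b) If some deterministic learner makes only offers from $F_\theta$ and has mistake bound $d$ under $\theta$, then $W_\theta\le d$.

*Proof.* If (a) fails at $x$, choose for each $(v,y)\in F(x)$ a label $y'\ne y$ and a tree of depth $\dim_F(V)$ shattered by $V_{v,y'}$. Joining these trees under a root $x$ gives a deeper tree shattered by $V$, a contradiction. For (b), an adversary can descend any shattered tree, always taking an edge that contradicts the learner's offer. ∎

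We call an offer as in (a) *safe*. Let $\mathrm{SOA}(F)$ be the procedure that starts with $V=\mathcal H$, makes safe offers, restricts $V$ to agree with the observed labels, and stops at the first refusal. Under any valuation, it makes at most $\dim_F(\mathcal H)$ mistakes on accepted offers, and at most one more when it stops.

## 3 Binary Classes

With two labels a valuation is a single number, so any two valuations are comparable. This is all that the upper bound needs. It therefore also covers any number of labels whose values are known up to a common scale.

**Theorem 4.** Let $\Theta$ be a set of valuations that is totally ordered coordinatewise. There is a deterministic learner that makes at most $4W_\theta$ mistakes for every $\theta\in\Theta$.

*Proof.* Let $\Theta_D=\{\theta\in\Theta:W_\theta\le D\}$. When this set is nonempty, put $F_D(x)=\bigcap_{\theta\in\Theta_D}F_\theta(x)$. On any finite set of nodes, the menus $F_\theta$ form a chain of finite sets, so a single $\theta\in\Theta_D$ attains the intersection there. Since trees are finite, every $F_D$-tree is an $F_\theta$-tree for some $\theta\in\Theta_D$. Hence $\dim_{F_D}(\mathcal H)\le D$.

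In stage $i=0,1,\dots$, run $\mathrm{SOA}(F_D)$ with $D=2^i-1$, skipping the stage if $\Theta_D$ is empty. Suppose the true valuation has $W_\theta<\infty$, and let $j$ be least with $2^j>W_\theta$. No offer of stage $j$ is refused, so the number of mistakes is at most
$$\sum_{i<j}2^i+(2^j-1)=2^{j+1}-2.$$
This is $0$ if $W_\theta=0$. Otherwise $2^{j-1}\le W_\theta$, and it is less than $4W_\theta$. ∎

### 3.1 A Matching Lower Bound

A lower bound must rule out two shortcuts. The learner might reuse what it learned under a wrong guess of $\theta$. It might also spend a few mistakes on classifiers designed only to measure $\theta$. To prevent the first, we give each candidate valuation its own learning problem. To prevent the second, we space the values so that all remaining candidates react identically to every classifier.

We describe the construction for any $k$, since Section 5 uses it too. Let $b_y=ky^2+y$. These numbers form a Sidon set: the differences $b_y-b_z$ with $0\le z<y\le m$ are distinct. Indeed, the difference modulo $k$ determines $y-z$. The difference then determines $y^2-z^2$, and hence $y+z$.

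**Definition 5 (Route instance).** Fix $N\ge1$, a set $Q\subseteq[N]^m$ of *types*, and an integer $d(q)\ge1$ for each $q\in Q$. Type $q$ has the valuation
$$\theta^q_y=2Nb_y+q_y-\tfrac12\qquad(1\le y\le m).$$
A *cap* is a vector $a\in[N]^m$. A type $q$ is *alive* at $a$ if $q\le a$ coordinatewise. The graph has three kinds of nodes, with the following edges besides self-loops.

- *Exits* $e_1,\dots,e_m$ have no outgoing edges.
- *Route nodes* $v_{a,t,p,\omega}$ are indexed by a cap $a$, a time $t\in\mathbb N$, a type $p$ alive at $a$, and $\omega\in\{0,\dots,d(p)\}$. Each has an edge of cost $0$ to $e_1$.
- *Applicants* $x_{a,t}$ have an edge of cost $2Nb_y+a_y$ to each $e_y$, and an edge of cost $0$ to each $v_{a,t,p,\omega}$.

The *route* $(p,\omega)$ consists of the nodes $v_{a,t,p,\omega}$ over all $a\ge p$ and all $t$. It is *open* under $h$ if $h$ labels all of it with $1$. The class $\mathcal H$ consists of all $h$ such that $h(e_y)=y$ for every $y$, all other labels lie in $\{0,1\}$, and every type has an open route.

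**Lemma 6.** Every $q\in Q$ satisfies $W_{\theta^q}\le d(q)$.

*Proof.* We apply Lemma 3(b). At an exit $e_y$, offer $(e_y,y)$. At a route node, offer $(e_1,1)$. At an applicant $x_{a,t}$ with $q_y>a_y$ for some $y$, offer $(e_y,y)$. All these offers are accepted and correct.

At an applicant with $q\le a$, offer label $1$ on the first route of $q$ that has not yet caused a mistake. This offer is accepted. Each mistake discards a route that is not open, and $q$ has at most $d(q)$ such routes. ∎

**Lemma 7.** Fix an applicant $x=x_{a,t}$ and any classifier $f$. All types alive at $a$ go to the same node. That node is $x$, or a route node $v$ with $f(v)\ge1$, or an exit $e_y$ with $f(e_y)>y$.

*Proof.* Let $q\le a$. For $w\in\Delta(x)$, put $\kappa(w)=y$ if $w=e_y$, and $\kappa(w)=0$ otherwise. The utility of $w$ is
$$2N\big(b_{f(w)}-b_{\kappa(w)}\big)+\varepsilon_w,\qquad -N\le\varepsilon_w<N.$$
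If $f(w)\le\kappa(w)$, this utility is at most $0$, because $q\le a$. Staying has nonnegative utility, so the agent never moves to such a node. If all nodes of $\Delta(x)$ are of this kind, it stays.

The other nodes have positive utility. If two of them have different pairs $(f(w),\kappa(w))$, the Sidon property makes their leading terms differ by at least $2N$. Their order is then independent of $q$. If they have the same pair, they have the same label and cost, so they tie for every $q$. Thus the set of maximizers does not depend on $q$, and neither does the destination. ∎

**Theorem 8.** For every $\rho<4$ and $C\ge0$, there are a binary class and a weighted graph on which no deterministic learner guarantees at most $\rho W_\theta+C$ mistakes for all $\theta$.

*Proof.* We may assume $\rho\ge1$. Take the route instance with $m=1$, $Q=[N]$ and $d(q)=N+1-q$. We refer to each type by its *size* $d(q)\in[N]$. Suppose a learner has the stated guarantee. We will bound $N$ in terms of $\rho$ and $C$.

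Set $\beta_0=0$. In stage $j\ge1$, the adversary presents fresh applicants with cap $N-\beta_{j-1}$. The alive types are then those of size greater than $\beta_{j-1}$. By Lemma 7 they all have the same destination, and it is not the exit. If the agent stays, the adversary contradicts the prediction. If it visits a route node, the adversary gives that node label $0$. Every round is therefore a mistake.

The stage ends when some alive type, of size $i$ say, has received a total of $i$ visits to its routes since play began. We then set $\beta_j=i$, and stop if $i=N$.

A type of size $i$ receives at most $i$ visits, so one of its $i+1$ routes remains unvisited. The labels are thus realizable. The transcript is always consistent with the type of size $N$, so the guarantee forces every stage to end.

At the end of stage $j$, the transcript is also consistent with the type of size $\beta_{j-1}+1$. By Lemma 6,
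$$\beta_1+\dots+\beta_j\le\rho(\beta_{j-1}+1)+C.\tag{1}$$

We finish with the ratio argument for online bidding. Put $\Sigma_j=\beta_1+\dots+\beta_j-\rho-C$, which is positive for $j>\rho+C$. For $j\ge2$, inequality (1) says that $\Sigma_j\le\rho(\Sigma_{j-1}-\Sigma_{j-2})$. For $j>\rho+C+2$, the ratios $\gamma_j=\Sigma_j/\Sigma_{j-1}$ therefore satisfy
$$1<\gamma_j\le\rho\Big(1-\frac1{\gamma_{j-1}}\Big)\le\min\Big\{\rho,\ \frac\rho4\,\gamma_{j-1}\Big\}.$$
Since $\rho<4$, the number of stages is bounded in terms of $\rho$ and $C$. Iterating (1) then bounds the last $\beta_j$, which equals $N$. For large $N$ this is a contradiction. ∎

## 4 Three Labels - Unrestricted Costs

With three labels, valuations can be incomparable: one may favor the middle label and another the top label. Two improvements then suffice to help every valuation outside a prescribed interval, while those inside cannot afford either. For the latter, the natural prediction may be the top label. But an agent who already receives the top label never moves, so the learner cannot serve both groups at once.

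**Theorem 9.** There are a three-label class, a weighted graph with $|\Delta(x)|\le3$ for all $x$, and valuations $\theta^s$, $s\in[0,1]$, with the following properties.

(a) $W_{\theta^s}\le1$ for every $s$.

(b) For every $T$ and every randomized learner, some $s$, some target and some fixed sequence of $T$ agents cause at least $T/2$ expected mistakes. A deterministic learner can be forced to make $T$ mistakes.

*Proof.* Let $\theta^s=(0,\,1+s,\,6-s)$. The nodes are $e_1$, $e_2$, and one node $x_I$ for each interval $I=[\lambda,\mu]\subseteq[0,1]$ with rational endpoints. The only edges besides self-loops lead from $x_I$ to $e_1$ and $e_2$, with
$$c(x_I,e_1)=1+\mu,\qquad c(x_I,e_2)=6-\lambda.$$
The class consists of all $h$ such that $h(e_y)=y$, $h(x_I)\in\{0,2\}$, and the intervals $I$ with $h(x_I)=0$ are pairwise disjoint.

(a) At $e_y$, offer $(e_y,y)$. At $x_I$, offer $(e_1,1)$ if $s>\mu$, and $(e_2,2)$ if $s<\lambda$. These offers are accepted and correct. If $s\in I$, offer $(x_I,0)$ if $x_I$ has already been seen with label $0$, and $(x_I,2)$ otherwise. At most one interval containing $s$ has label $0$, so there is at most one mistake. Now apply Lemma 3(b).

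(b) Start with $J_0=[0,1]$. For $t=1,\dots,T$, let $I_t$ be the closed left third of $J_{t-1}$, and toss a fair coin.

- On heads, set $J_t=I_t$ and $h^*(x_{I_t})=2$.
- On tails, let $J_t$ be the closed right third of $J_{t-1}$, and set $h^*(x_{I_t})=0$.

Give every other $x_I$ the label $2$, and let $s$ be an irrational point of $J_T$. After tails at time $t$, all later intervals are disjoint from $I_t$. Hence $h^*\in\mathcal H$.

In round $t$ we present $x=x_{I_t}$. Write $I_t=[\lambda,\mu]$, and let $f$ be the published classifier. Since $s\ge\lambda$, the agent never moves to $e_2$. Its response is as follows.

- If $f(x)<2$ and $f(e_1)=2$, it moves to $e_1$, because $5-s-\mu\ge3>1+s$.
- If $f(x)=0$ and $f(e_1)=1$, it moves to $e_1$ exactly when $s>\mu$, that is, when coin $t$ is tails.
- In all other cases it stays.

The feedback in round $t$ thus depends only on $f$ and the first $t$ coins. By induction, the classifier published in round $t$ is independent of coin $t$.

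If $f(x)=2$, the learner errs on tails. If $f(x)<2$, it errs on heads, since the agent then either stays or reaches $e_1$ with predicted label $2$. Each round is therefore a mistake with probability at least $1/2$. Averaging over the coins gives the first claim. Against a deterministic learner, choose each coin so that the learner errs. ∎

## 5 Multiclass - Finitely Many Costs

The previous example uses ever finer differences between costs. We now assume that the positive costs take at most $n$ distinct values, as they do when they are integers bounded by $n$.

The *profile* of $\theta$ is the vector $q\in\{0,\dots,n\}^m$ in which $q_y$ counts the distinct positive costs below $\theta_y$. The profile determines $F_\theta$, so we also write $F_q$. If an offer $(v,y)$ from $F_p$ is refused, then the true profile satisfies $q_y<p_y$. A standard counting argument lets us choose $p$ so that every such refusal is informative.

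**Lemma 10.** Every finite nonempty $S\subseteq\mathbb Z^m$ contains a point $p$ such that $|\{q\in S:q_y\ge p_y\}|\ge|S|/m$ for all $y$.

*Proof.* Call $p\in S$ *$y$-high* if the inequality fails for $y$. If there are $y$-high points, apply this definition to one with the smallest $y$-th coordinate. It shows that there are fewer than $|S|/m$ of them. Hence fewer than $|S|$ points are $y$-high for some $y$. ∎

> **Algorithm 1: Learning without the valuation**
>
> 1. Call a node *unanimous* if all hypotheses agree on it. Until the first mistake, give unanimous nodes their common label and all other nodes the label $0$.
> 2. For stages $i=1,2,\dots$, let $S$ be the set of profiles $q$ with $\dim_{F_q}(\mathcal H)<2^i$. While $S\ne\emptyset$:
>    - choose $p\in S$ by Lemma 10 and run $\mathrm{SOA}(F_p)$;
>    - if it stops on a refused offer $(v,y)$, delete from $S$ every $q$ with $q_y\ge p_y$.

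**Theorem 11.** Under every valuation $\theta$, Algorithm 1 makes at most $4\big(1+m^2\ln(n+1)\big)W_\theta$ mistakes.

*Proof.* Suppose first that $W_\theta=0$. By Lemma 3(a), every $x$ has an offer in $F_\theta(x)$ consisting of a unanimous node and its common label. In step 1, an agent at a non-unanimous node therefore moves. Any agent that moves reaches a node with a positive predicted label, which is unanimous. So there are no mistakes.

Now let $1\le W_\theta<\infty$. Each refusal multiplies $|S|$ by at most $1-1/m$, and initially $|S|\le(n+1)^m$. A stage therefore contains at most $\Gamma=1+m^2\ln(n+1)$ runs. Each run of stage $i$ makes at most $2^i$ mistakes.

Let $j$ be least with $2^j>W_\theta$. In stage $j$ the true profile belongs to $S$ and is never deleted, so no later stage is reached. The total is at most
$$1+\Gamma\sum_{i=1}^j2^i\le\Gamma\,2^{j+1}\le4\Gamma W_\theta.\qquad∎$$

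### 5.1 Price of Unknown Valuations

A profile can be described with $O(k\log n)$ bits, so one might expect that a factor of $k$ can be saved in Theorem 11. We show that it cannot. We arrange the coordinates in pairs and hide a ranking of the pairs. Finding the ranking takes quadratically many tests, and each test takes a binary search.

Fix $r,\ell\ge1$, and put $R=2^\ell$ and $N=rR$. Identify $\ell$-bit strings with $\{0,\dots,R-1\}$, most significant bit first. The set $Q\subseteq[N]^{2r}$ has one point for each way of assigning to the pairs $i\in[r]$ distinct *levels* $\sigma(i)\in[r]$ and arbitrary $\ell$-bit *positions* $s_i$. The point is
$$q_{2i-1}=(\sigma(i)-1)R+s_i+1,\qquad q_{2i}=\sigma(i)R-s_i.$$

The positions with a given prefix $w$ form an interval $[\lambda,\mu]$. We write $\langle j,w\rangle$ for the cap $\big((j-1)R+\mu+1,\ jR-\lambda\big)$ on a pair. A pair obeys this cap exactly when either its level is below $j$, or its level is $j$ and its position begins with $w$. As before, a point is alive if it obeys all caps.

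**The guessing game.** A referee secretly draws a uniform permutation $\pi$ of $[r]$ and independent uniform $\ell$-bit strings $s_{j,i}$ for $j,i\in[r]$. The hidden point $q^*\in Q$ gives pair $\pi(j)$ the level $j$ and the position $s_{j,\pi(j)}$. Initially every pair is *unsettled* and has cap $\langle r,\emptyset\rangle$.

The game has phases $j=r,r-1,\dots,1$, and is over when phase $1$ ends. A guesser, who sees the caps, repeatedly names an alive point $p$. The referee responds by repeating the following steps until $p$ is no longer alive or the game is over.

1. Let $j$ be the current phase, and let $i$ be the pair that has level $j$ in $p$. Extend the prefix in the cap of $i$ by the next bit of $s_{j,i}$.
2. If the prefix now has length $\ell$, *test* $i$. If $i\ne\pi(j)$, lower its cap to $\langle j-1,\emptyset\rangle$. If $i=\pi(j)$, declare $i$ settled, give all remaining unsettled pairs the cap $\langle j-1,\emptyset\rangle$, and end the phase.

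Caps only decrease, and $q^*$ always remains alive. In phase $j$, only $\pi(r)$ can have level $r$ in an alive point. Then only $\pi(r-1)$ can have level $r-1$, and so on down to level $j+1$. Hence the pair $i$ in step 1 is unsettled and has not been tested in this phase, so the step is well defined.

**Lemma 12.** A guesser that always finishes the game makes at least $\ell r(r+3)/8$ guesses in expectation.

*Proof.* At the start of phase $j$, the pair $\pi(j)$ is uniform among the $j$ unsettled pairs and independent of the strings. The number of tests in that phase is therefore uniform on $[j]$. Each test requires $\ell$ bits of its own. The expected number of revealed bits is thus at least
$$\ell\sum_{j=1}^r\frac{j+1}2=\frac{\ell r(r+3)}4.$$
Given the past, each revealed bit differs from the corresponding bit of the current guess with probability $1/2$. Such a bit kills the guess, so each guess accounts for at most one of them. The expected number of guesses is therefore at least half the expected number of bits. ∎

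We now use a route instance to make every guess cost $\Omega(d)$ mistakes.

**Theorem 13.** Let $k\ge3$, $n\ge k^5$ and $d\ge1$. There are a $k$-label class and a graph with costs in $\{0,1,\dots,n\}$ such that the following holds. For every randomized learner, some valuation with $W_\theta\le d$, some target and some rule for choosing agents cause at least
$$\frac{d\,k^2\log_2n}{1280}$$
expected mistakes. Hence the price of unknown valuations is $\Theta(k^2\log n)$.

*Proof.* Put $r=\lfloor m/2\rfloor$ and $\ell=\lfloor\log_2(n/k^4)\rfloor$. Since $n/k^4\ge n^{1/5}\ge3$, we have $\ell\ge1$ and $\ell\ge\frac1{10}\log_2n$. Also $k^2\le4(r+1)^2\le4r(r+3)$.

Take the route instance on the set $Q$ above, with $d(q)=d$ for all $q$. If $m$ is odd, append a coordinate equal to $1$ to all types and to the referee's caps. The costs are integers bounded by
$$N(2b_m+1)\le2k^3N\le k^42^\ell\le n.$$
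By Lemma 6, every type has dimension at most $d$.

*The adversary.* Draw the referee's secret and set $\theta=\theta^{q^*}$. Draw $h^*$ independently of the secret, using independent choices as follows. Each type gets one uniformly chosen open route. All other route nodes get label $0$. Each applicant gets a uniform label in $\{0,1\}$.

In round $t$, present $x_{a,t}$, where $a$ is the referee's current cap. A round that ends on a route of $p$ is a *visit* to $p$. It is a *hit* if the route is open, and a *miss* otherwise. When $p$ receives its first hit or its $\lceil d/2\rceil$-th miss, submit $p$ to the referee as a guess. Stop when the game is over.

By Lemma 7, every miss is a mistake, and so is every round that ends at an exit. A round that ends at the applicant is a mistake with conditional probability at least $1/2$. The total number of visits is bounded, since dead types cannot be visited. So if play continues forever with positive probability, the expected number of mistakes is infinite. We may therefore assume that play ends almost surely.

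*There are many guesses.* Let $Z$ be the number of guesses. Fix $h^*$ and the learner's random bits. Since $q^*$ is always alive, Lemma 7 shows that the transcript depends on the referee's secret only through the caps. The interaction thus defines a guesser in the game above. Lemma 12 gives
$$\mathbb E Z\ge\ell r(r+3)/8.$$

*Guesses require misses.* Let $A$ and $B$ count hits and misses. Before any visit, the visited type has had no hit and at most $(d-1)/2$ misses. Given the past, its open route is uniform among its unvisited routes, of which there are at least $(d+3)/2$. Hence
$$\mathbb E A\le\frac2{d+3}\,\mathbb E[A+B],\qquad\text{that is,}\qquad\mathbb E A\le\frac{2}{d+1}\,\mathbb E B.$$
By the submission rule, $Z\le A+2B/d$. It follows that $\mathbb E Z\le4\,\mathbb E B/d$, and so
$$\mathbb E B\ge\frac{d\,\ell\,r(r+3)}{32}\ge\frac{d\,k^2\log_2n}{1280}.$$
By averaging, some fixed secret and some fixed target achieve this bound. ∎

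### 5.2 Graphs of Bounded Degree

Route instances have large degree. The next observation shows that a factor of $\log n$ cannot multiply the dimension when the degree and the number of labels are fixed.

**Observation 14.** If $|\Delta(x)|\le\Delta_G$ for all $x$, then some deterministic learner makes at most $2k\Delta_G\big(W_\theta\ln2+m\ln(n+1)\big)$ mistakes under every valuation $\theta$.

*Proof.* Assume $W_\theta<\infty$. Give weight $1$ to every profile of finite dimension, and keep one version space $V$. In each round, every profile $q$ proposes an offer that is safe for $F_q$ and $V$. Make the offer with the largest total weight, which is at least a $1/(k\Delta_G)$ fraction of all the weight. If it is refused, set the weights of its proposers to $0$. If it is accepted and wrong, halve their weights and update $V$.

The true profile's offers are never refused, and its weight is halved at most $W_\theta$ times. After $M$ mistakes we therefore have $2^{-W_\theta}\le(n+1)^m e^{-M/(2k\Delta_G)}$. ∎

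The intervals that can occur in the first $T$ rounds of Theorem 9 involve fewer than $2^{T+1}$ costs. Restricting the example to them shows that the additive $\log n$ term is necessary already for $k=\Delta_G=3$.

## 6 Conclusion

For binary classes, the WILdim guarantee does not need the agents' valuation, apart from a sharp factor of 4. From three labels on, it fails without the valuation unless the costs have limited precision. With $n\ge k^5$ distinct costs, the loss is a factor of $\Theta(k^2\log n)$. Three questions remain open.

1. Theorem 8 concerns deterministic learners. What is the best constant for randomized learners with two labels?
2. In Theorem 13 the agents depend on earlier rounds. Can a randomized learner save a factor of $k$ when their sequence is fixed in advance?
3. How does the price depend on $k$ and $n$ when $n$ is close to $k$?
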